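\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{applemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eos}{\mathtt{eos}}
\newcommand{\ta}{\mathtt{a}}
\newcommand{\tb}{\mathtt{b}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nm}{\mathsf{N}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Pfin}{\mathcal{P}_{\,\bar\ell<\infty}}
\newcommand{\PL}{\mathcal{P}_{\,\bar\ell<L}}
\newcommand{\Rh}{\hat R^{\mathrm{hold}}}

\title{The Hardness of Training Transformers\\ to Their Own Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

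\begin{document}
\maketitle

\begin{abstract}\noindent
Lin (2026) showed that the per-token cross-entropy risk of any one Transformer can be consistently estimated. We ask whether it can be consistently \emph{minimized}: given an architecture and unlimited computation, does some training rule approach the least risk that the architecture allows? \emph{Negative results}: no rule does so for all data of bounded expected length. This holds at every depth for pre-normalized Transformers with full attention and GELU or SiLU activations, provided the vocabulary size exceeds the width by at least five. Moreover, any rule that succeeds on finitely supported data, as empirical risk minimization does, has risk tending to infinity along a subsequence on some other data, while its held-out loss reports that it is optimal. \emph{Positive results}: a fixed context window or a cap on the logits restores consistency. Without either, the optimum of any architecture can still be reached by training a Transformer with one more layer and one more coordinate. \emph{Lesson}: an architecture cannot be trained to its own optimum, but the next larger one can be trained to match it.
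\end{abstract}

\section{Introduction}

Pretraining fixes an architecture and chooses its weights from data. The hope is that, with enough data and computation, the risk of the chosen model approaches the least risk available in that architecture. Scaling laws express this hope by separating a term due to model size from a term that vanishes as the data grow (Hoffmann et al., 2022).

A recent result seems to support it. Lin (2026) proves that the per-token risk of a general language model cannot be consistently estimated, but that Transformers escape. Each has a \emph{floor}, a positive lower bound on its next-token probabilities, so its held-out loss converges to its risk whenever expected text length is finite. An architecture has finitely many weights, and the risk is continuous in them. If every candidate can be evaluated, it seems that a sufficiently cautious search must find a nearly optimal one.

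We show that no search does. Suppose that, in the data, the tokens read so far determine whether a text is over. To approach the optimum, a rule must become ever more confident about when to stop. The logit for stopping is an affine function of the final representation, so this confidence extends over a half-space, which includes contexts that the data have not settled. A rare, very long text can visit those contexts again and again without stopping. It adds almost nothing to expected length and is unlikely to be sampled, yet it can add any amount to the risk.

There is an obvious defense: be confident on short contexts and predict uniformly on very long ones. One extra layer can do this, and we prove that the defense works. The impossibility therefore cannot be shown by planting a small hard problem inside a large network, because the spare capacity would solve it. The main task is to find data that leave \emph{no} spare capacity, however large the network, and to keep them that way while the rule is misled infinitely often.

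Our contributions, in the order in which they appear, are these:
\begin{itemize}\setlength{\itemsep}{0pt}
\item an impossibility theorem for training, in which the risk of the trained model explodes and a holdout sample of any prescribed size fails to notice (Section~\ref{sec-hard});
\item a proof that a fixed context window makes empirical risk minimization consistent, which separates two designs that are equally good for estimation (Section~\ref{sec-restrict});
\item a rule that matches any architecture by training a slightly larger one (Section~\ref{sec-larger}).
\end{itemize}
Complete proofs are given in the appendices.

\section{Related Work}

\paragraph{Estimating the risk.}
The setting, the notion of a floor, and the program of finding the \emph{statistical dividends} of engineering designs are due to Lin (2026). We also adapt the forcing argument used there, which descends from Gold (1967) and Putnam (1965). Lin's impossibility theorem turns on deciding whether a risk is infinite, and does not apply to Transformers. In ours, every model is a Transformer and every risk is finite. Lin leaves model selection open. Our theorem answers that question negatively when the candidates are all the models of an architecture.

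\paragraph{Learning with unbounded losses.}
Maximum likelihood can be inconsistent (Bahadur, 1958), and the usual repair is a sieve (Grenander, 1981). Our theorem excludes every repair within the architecture. Gy\"orfi et al.\ (1994) rule out universal learning under log loss on an infinite alphabet. The closest result is that of Tsir Cohen et al.\ (2026), who characterize realizable consistency under unbounded metric losses by Littlestone trees with growing gaps. We share their device of hiding ever larger losses behind ever rarer events. Their obstruction, however, defeats learners with arbitrary outputs and passes to every larger class. Theorem~\ref{thm-larger} shows that no obstruction of that kind exists here.

\paragraph{Proper and improper learning.}
Predicting outside the model class improves the dependence on the weight norm in logistic regression (Hazan et al., 2014; Foster et al., 2018). For autoregressive models with a fixed horizon, Rohatgi et al.\ (2025) and Jiang et al.\ (2026) study how the horizon amplifies misspecification; the latter identify a computational price of staying within the class. These results concern rates and approximation factors. Here staying within the class costs consistency itself.

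\paragraph{Identifiability and the theory of Transformers.}
Sontag (2002) shows that finitely many experiments identify an analytic system, and C\^arstea (2026) obtains H\"older stability from finitely many measurements. Lemma~\ref{lem-rigid} is in this spirit, for a countable set of experiments and competitors with unbounded weights. We also use the softmax bottleneck (Yang et al., 2018), the boundedness of logits (Du et al., 2023), and the insensitivity of attention to changes in few tokens (Hahn, 2020; Pasten et al., 2025).

\section{Setting}

Let $\V$ be a finite vocabulary containing $\eos$, and let $\V_0:=\V\setminus\{\eos\}$ be the set of \emph{ordinary} tokens. A \emph{context} is a string $s\in\V_0^*$. A \emph{text} is a string $x=s\,\eos$, of length $|x|=|s|+1$, and $\X$ is the set of texts. Data distributions $p$ and models $q$ are distributions on $\X$. All our models have full support and are given by next-token conditionals $q(v\mid s)$. A model has \emph{window} $w$ if these depend only on the last $w$ tokens of $s$.

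\paragraph{The per-token risk.}
Write $\bar\ell(p):=\E_p|X|$, and let $\Pfin$ and $\PL$ be the sets of distributions with $\bar\ell(p)<\infty$ and $\bar\ell(p)<L$. For $p\in\Pfin$, the risk of a model $q$ and the optimum of a class $\Q$ are
\[
R(p,q):=\frac{\E_p[-\log q(X)]}{\bar\ell(p)},\qquad R^*_\Q(p):=\inf_{q\in\Q}R(p,q).
\]
The holdout estimate $\Rh_m(q)$ is the total loss of $q$ on $m$ fresh i.i.d.\ texts from $p$, divided by their total length.

\paragraph{Architectures.}
Let $\Nm(h):=h/\sqrt{1+\|h\|^2}$.

\begin{definition}\label{def-arch}
An \textbf{architecture} fixes a width $d\ge2$, a positive number of layers, positive numbers and dimensions of heads and hidden units, an activation $\sigma$ (GELU or SiLU), and uniformly bounded matrices $\Omega_{ji}$. On a context $s$ of length $t-1$, set $h_1:=e(\eos)$ and $h_j:=e(s_{j-1})$ for $2\le j\le t$, where $e:\V\to\R^d$. Each layer updates all positions by
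\[
h_j\leftarrow h_j+\sum_{\text{heads}}W_O\sum_{i\le j}\alpha_{ji}W_V\Nm(h_i),
\qquad \alpha_{ji}\propto\exp\big\langle W_Q\Nm(h_j),\,\Omega_{ji}W_K\Nm(h_i)\big\rangle,
\]
where $\sum_{i\le j}\alpha_{ji}=1$, and then by
\[
h_j\leftarrow h_j+W_2\,\sigma\big(W_1\Nm(h_j)+b_1\big)+b_2.
\]
The logits are $z(s):=W\Nm(h_t)+b$, and $q(\cdot\mid s):=\mathrm{softmax}\,z(s)$. We identify the architecture with the class $\A$ of models obtained as $e$ and all the $W$'s and $b$'s range freely over the reals.
\end{definition}

Rotations $\Omega_{ji}$ give rotary positions, and identity matrices give no positional encoding. RMSNorm with a positive stabilizer yields the same class after rescaling the weights. So does LayerNorm at width $d+1$, since centering merely discards one direction. Zero weights give uniform predictions, so $R^*_\A(p)\le\log|\V|$.

\paragraph{Training rules.}
A \emph{training rule for} $\Q$ maps $n$ i.i.d.\ texts from $p$, and possibly an independent random seed, measurably to a model $\hat q_n\in\Q$. It need not be computable. A rule for an architecture returns weights. \emph{Empirical risk minimization} (ERM) returns a model whose per-token loss on the training sample is within $1/n$ of the infimum over $\Q$.

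\begin{definition}
A rule \textbf{matches} a class $\Q$ at $p$ if, for every $\epsilon>0$, the probability that $R(p,\hat q_n)\le R^*_\Q(p)+\epsilon$ tends to $1$. A rule for $\Q$ is \textbf{consistent} at $p$ if it matches $\Q$ there. It is \textbf{pointwise consistent} on a set of distributions if it is consistent at each of them.
\end{definition}

\section{Hardness}\label{sec-hard}

\begin{theorem}[No Architecture Matches Itself]\label{thm-main}
Let $\A$ be an architecture of width $d$ with $|\V|\ge d+5$, let $L>2$, and let $\hat q$ be any training rule for $\A$.\\
$(a)$ $\hat q$ is not pointwise consistent on $\PL$.\\
$(b)$ Suppose that $\hat q$ is consistent at every finitely supported member of $\PL$, and let $m_n\to\infty$ be any holdout sizes. Then there are $p\in\PL$ and a subsequence of sample sizes along which
\[
R(p,\hat q_n)\to\infty\ \text{ in probability},
\qquad\text{while}\qquad
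\Rh_{m_n}(\hat q_n)\le R^*_\A(p)+o_P(1).
\]
\end{theorem}

Part $(a)$ follows from $(b)$. Part $(b)$ applies to ERM (Theorem~\ref{thm-window}). It is compatible with Lin's theorem that holdout is consistent for each fixed Transformer, because the trained model changes with $n$. The condition on the vocabulary is the usual situation for subword models.

The proof separates what a model says from when it stops. Name $d+4$ distinct ordinary tokens $v_0,\ldots,v_d,\ta,\tb,\#$, and let $\Sigma:=\V_0\setminus\{\#\}$. A \emph{sentence} is a text $s\,\#\,\eos$ with $s\in\Sigma^*$. Let $\theta\in\R^P$ collect all weights except the $\eos$ row of $(W,b)$, and let $\tilde q_\theta(\cdot\mid s)$ be the softmax of the ordinary logits alone. For $x=s\,\eos$,
\begin{equation}\label{eq-split}
-\log q(x)=A_\theta(x)+S_q(x),
\end{equation}
where the \emph{content loss} and the \emph{stopping loss} are the nonnegative quantities
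\begin{align*}
A_\theta(x)&:=-\sum_{t\le|s|}\log\tilde q_\theta(s_t\mid s_{<t}),\\
S_q(x)&:=-\log q(\eos\mid s)-\sum_{t\le|s|}\log\big(1-q(\eos\mid s_{<t})\big).
\end{align*}
The \emph{feature} of a context is
\[
\varphi_\theta(s):=\big(1,\ z_{v_1}(s)-z_{v_0}(s),\ \ldots,\ z_{v_d}(s)-z_{v_0}(s)\big)\in\R^{d+1}.
\]
A pair $(\theta,u)$ \emph{fits} the text $s\,\eos$ \emph{with margin} $\delta>0$ if $u\cdot\varphi_\theta(s)\ge\delta$ and $u\cdot\varphi_\theta(s')\le-\delta$ for every proper prefix $s'$ of $s$. It \emph{fits} the text if it does so with some margin.

We need three lemmas. The first removes spare capacity. Applied to content losses, it says that any weights that imitate generic weights on finitely many sentences must imitate them on all sentences. The term ``definable'' is explained in Appendix~\ref{app-rigid}.

\begin{lemma}[Rigidity]\label{lem-rigid}
Let $f_1,f_2,\ldots$ be real-analytic functions on $\R^P$, all definable in one o-minimal expansion of the real field. Write $\theta\sim\theta'$ if $f_i(\theta)=f_i(\theta')$ for every $i$. There are a finite list $F=(f_1,\ldots,f_N)$ and a dense open set $G\subseteq\R^P$ with this property: for each $\theta^*\in G$ there are $\epsilon_0,K>0$ such that, whenever $\|F(\theta)-F(\theta^*)\|<\epsilon_0$, some $\theta'\sim\theta$ satisfies
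\[
\|\theta'-\theta^*\|\le K\,\|F(\theta)-F(\theta^*)\|.
\]
\end{lemma}

The second lemma offers many admissible continuations of the data, of which a confident model can survive at most one. It concerns an open set $O\subseteq\R^P$ and an open ball $U\subseteq\R^{d+1}$ constructed in Lemma~\ref{lem-setup}.

\begin{lemma}[Trap]\label{lem-trap}
Let $\theta\in O$, let $U'\subseteq U$ be nonempty and open, and let $M\ge2$ be an integer. There are $\delta,\kappa,\rho>0$, a context $s_+\in\Sigma^*$, vectors $u_1,\ldots,u_M\in U'$, and infinite sets of sentences $\X_{k,i}$, for $1\le k\le M$ and $1\le i\le d$, such that:\\
$(a)$ $(\theta,u_k)$ fits $s_+\eos$ and every member of $\X_{k,1},\ldots,\X_{k,d}$ with margin $\delta$.\\
$(b)$ If $g$ is a unit vector with $g\cdot\varphi_\theta(s_+)\ge-\kappa$, then for all but at most one $k$ there is an $i$ such that every $x\in\X_{k,i}$ has at least $\rho|x|$ prefixes $s\in\Sigma^*$ with $g\cdot\varphi_\theta(s)\ge2\kappa$.
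\end{lemma}

The geometric reason is that a half-space containing an interior point of a simplex must contain one of its vertices. The data demand stopping at the interior point, and long sentences keep returning to the vertices.

The third lemma says that the trap can be set again after each use. For a finite measure $\mu$ on $\X$, write
\[
\|\mu\|:=\sum_x\mu(x)|x|,\qquad \Loss_q(\mu):=-\sum_x\mu(x)\log q(x),\qquad p_\mu:=\mu/\mu(\X).
\]
Then $\bar\ell(p_\mu)=\|\mu\|/\mu(\X)$ and $R(p_\mu,q)=\Loss_q(\mu)/\|\mu\|$.

\begin{lemma}[Forcing]\label{lem-force}
Under the hypotheses of Theorem~\ref{thm-main}$(b)$, there is a family of finitely supported measures, called \emph{good}, such that:\\
$(a)$ Some good $\mu$ has $\|\mu\|<L\mu(\X)$.\\
$(b)$ Let $\mu$ be good, let $\epsilon>0$ satisfy $\|\mu\|+\epsilon<L\mu(\X)$, and let $M\ge2$ be an integer. There are $n\ge M$ and a good $\mu'\ge\mu$ with $\|\mu'-\mu\|\le\epsilon$ such that, with probability at least $1-3/M$ under $p_{\mu'}$,
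\begin{equation}\label{eq-force}
\Loss_{\hat q_n}(\mu')\ge M
\qquad\text{and}\qquad
\Rh_{m_n}(\hat q_n)\le\frac{\inf_{q\in\A}\Loss_q(\mu')}{\|\mu\|}+\frac1M.
\end{equation}
\end{lemma}

\paragraph{Proof sketch of Theorem~\ref{thm-main}.}
Begin with data whose content comes from generic weights and whose stopping is decided by a hyperplane in their features. By rigidity, every nearly optimal model has nearly those features, even on contexts far longer than any in the data. The features span all available logits, so the model must also stop by a hyperplane, with ever larger weights. Add a little mass on $s_+\eos$ and wait until the weights are large. Then add long sentences from a continuation that the rule is unlikely to survive. The optimal features move only slightly, and a hyperplane still fits all the data, so the step can be repeated. The limit of these distributions is the required $p$.

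\section{Restricting the Model Class}\label{sec-restrict}

The trap needs infinitely many distinguishable contexts and unbounded confidence. Removing either one suffices for consistency.

\begin{theorem}[Way Out by a Shared Window or Floor]\label{thm-window}
Let $\Q$ be a nonempty class of full-support models. ERM over $\Q$ is consistent at every finitely supported $p$. It is pointwise consistent on $\Pfin$ if the members of $\Q$ share a finite window, or if they share a floor.
\end{theorem}

\paragraph{Proof sketch of Theorem~\ref{thm-window}.}
With a window there are finitely many kinds of prediction, and their frequencies are estimated with vanishing \emph{relative} error. Losses are nonnegative, so the same relative error bound holds for the risks of all models at once. With a shared floor, absolute error is enough.

A window thus provides more than a floor for each model: it makes training consistent with no bound on the weights. A shared floor follows from bounded weights, or from passing the output logits through a fixed multiple of $\tanh$, as in Gemma~2 (Gemma Team, 2024). That design also pays a statistical dividend.

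\section{Enlarging the Architecture}\label{sec-larger}

Restricting the class may worsen its optimum. We can instead keep $R^*_\A$ as the target and give the rule more room. Let $\A^+$ be $\A$ with width $d+1$ and one further layer, for which one head and one hidden unit suffice.

\begin{theorem}[Way Out by One More Layer]\label{thm-larger}
For every architecture $\A$, some training rule for $\A^+$ matches $\A$ at every $p\in\Pfin$.
\end{theorem}

\paragraph{Proof sketch of Theorem~\ref{thm-larger}.}
The new layer keeps the new coordinate near zero on short contexts and makes it large on very long ones. There the final normalization suppresses the old coordinates, and predictions become nearly uniform. Such models approximate every model of $\A$, and their per-token loss on long texts has a common bound, so a sieve works.

If $|\V|\ge d+6$, then $\A^+$ cannot match itself, but can be matched by the next architecture, and so on while the vocabulary condition holds.

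One can also leave the architecture alone and assume more about the data than the existence of the risk.

\begin{proposition}\label{prop-moment}
For every architecture $\A$, a single training rule for $\A$ is consistent at every $p$ such that $\E_p|X|^{1+\alpha}<\infty$ for some $\alpha>0$.
\end{proposition}

So the first moment in Theorem~\ref{thm-main} cannot be replaced by any higher one. Dembo and Peres (1994) found a similar divide in testing hypotheses about a mean.

\section{Discussion}

For evaluating one model, the Transformer design and a finite window give the same guarantee. For choosing a model, they differ. Each Transformer has its own floor, but the pursuit of the optimum drives that floor to zero, and the architecture has no capacity left to protect itself on long texts. The protection must come from a window, a cap, a larger network, or a stronger assumption on the data.

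The negative result concerns exact optimality with real weights and unlimited context. A rule can avoid the explosion by giving up consistency at some finitely supported distributions, and we give no lower bound on the risk it then forfeits. The proof uses analytic activations, an output layer that is untied and has a bias, and a vocabulary larger than the width. We do not know whether these can be dropped. Two further questions remain. Can a rule for $\A$ always come within a prescribed $\epsilon>0$ of the optimum? And can the number $R^*_\A(p)$ be consistently estimated, even though no rule consistently attains it?

\section*{References}
\begin{description}\setlength{\itemsep}{0pt}
\item Bahadur, R. R. (1958). ``Examples of inconsistency of maximum likelihood estimates.'' \emph{Sankhy\=a} 20, 207--210.
\item C\^arstea, C. I. (2026). ``H\"older stability from exact uniqueness for finite-dimensional analytic inverse problems.'' arXiv:2605.06354.
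\item Dembo, A., and Y. Peres (1994). ``A topological criterion for hypothesis testing.'' \emph{Annals of Statistics} 22, 106--117.
\item Du, L., et al.\ (2023). ``A measure-theoretic characterization of tight language models.'' \emph{ACL}, 9744--9770.
\item Foster, D. J., S. Kale, H. Luo, M. Mohri, and K. Sridharan (2018). ``Logistic regression: The importance of being improper.'' \emph{COLT}.
\item Gemma Team (2024). ``Gemma 2: Improving open language models at a practical size.'' arXiv:2408.00118.
\item Gold, E. M. (1967). ``Language identification in the limit.'' \emph{Information and Control} 10, 447--474.
\item Grenander, U. (1981). \emph{Abstract Inference}. Wiley.
\item Gy\"orfi, L., I. P\'ali, and E. C. van der Meulen (1994). ``There is no universal source code for an infinite source alphabet.'' \emph{IEEE Transactions on Information Theory} 40, 267--271.
\item Hahn, M. (2020). ``Theoretical limitations of self-attention in neural sequence models.'' \emph{TACL} 8, 156--171.
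\item Hazan, E., T. Koren, and K. Y. Levy (2014). ``Logistic regression: Tight bounds for stochastic and online optimization.'' \emph{COLT}.
\item Hoffmann, J., et al.\ (2022). ``Training compute-optimal large language models.'' \emph{NeurIPS}.
\item Jiang, T., H. Zhang, Y. Li, and S. Cai (2026). ``Square-root error amplification in proper autoregressive learning.'' arXiv:2611.40738.
\item Kazemnejad, A., et al.\ (2023). ``The impact of positional encoding on length generalization in Transformers.'' \emph{NeurIPS}.
\item Lin, H. (2026). ``The hardness of estimating cross-entropy risk for language models.'' arXiv preprint, August 2026.
\item Pasten, H., et al.\ (2025). ``Continuity and isolation lead to doubts or dilemmas in large language models.'' arXiv preprint.
\item Putnam, H. (1965). ``Trial and error predicates and the solution to a problem of Mostowski.'' \emph{Journal of Symbolic Logic} 30, 49--57.
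\item Rohatgi, D., A. Block, A. Huang, A. Krishnamurthy, and D. J. Foster (2025). ``Computational-statistical tradeoffs at the next-token prediction barrier.'' arXiv:2502.12465.
\item Sontag, E. D. (2002). ``For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification.'' \emph{Journal of Nonlinear Science} 12, 553--583.
\item Tsir Cohen, D., S. Hanneke, and A. Kontorovich (2026). ``Realizable Bayes-consistency for general metric losses.'' arXiv:2605.03823.
\item van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.
\item von Bahr, B., and C.-G. Esseen (1965). ``Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$.'' \emph{Annals of Mathematical Statistics} 36, 299--303.
\item Wilkie, A. J. (1999). ``A theorem of the complement and some new o-minimal structures.'' \emph{Selecta Mathematica} 5, 397--421.
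\item Yang, Z., Z. Dai, R. Salakhutdinov, and W. W. Cohen (2018). ``Breaking the softmax bottleneck: A high-rank RNN language model.'' \emph{ICLR}.
\end{description}

\appendix

\section{Proofs for Section~\ref{sec-hard}}

\subsection{Preliminaries}

The total variation distance between $p_\mu$ and $p_{\mu+\nu}$ is at most $\nu(\X)/\mu(\X)$. By coupling, passing from one to the other changes the probability of an event concerning $n$ sampled texts and an independent seed by at most
\begin{equation}\label{eq-couple}
n\,\nu(\X)/\mu(\X).
\end{equation}

\begin{applemma}[Regularity]\label{lem-reg}
For every bounded set of weights there is a constant $C$ such that, on this set:\\
$(a)$ for every context $s$, the logits $z(s)$ are bounded by $C$ and are $C$-Lipschitz in the weights;\\
$(b)$ if $s$ and $s'$ have the same length $t\ge1$ and the same last token, and differ in $k$ places, then $\|z(s)-z(s')\|\le C\sqrt{k/t}$.
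\end{applemma}

\begin{proof}
Each update reads only vectors of norm below $1$. So attention scores, residual vectors and logits are bounded independently of the context. A head computes a quotient of two averages over $i\le j$, whose denominator, the average exponentiated score, is bounded away from zero. Compare two runs with weights $\omega,\omega'$, and let $\Delta_j$ be the distance between their vectors at position $j$. Each update satisfies
\[
\Delta_j^{\rm new}\le C'\Big(\|\omega-\omega'\|+\Delta_j+\frac1j\sum_{i\le j}\Delta_i\Big).
\]
Taking maxima over $j$ and iterating proves $(a)$.

For $(b)$, take $\omega=\omega'$. Initially $\|\Delta\|_2=O(\sqrt k)$. By Hardy's inequality, forming running averages multiplies the $\ell^2$ norm by at most $2$, so this bound persists through the finitely many updates. By Cauchy--Schwarz, the average at the last position is always $O(\sqrt{k/t})$. The discrepancy there starts at zero, so it too stays $O(\sqrt{k/t})$.
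\end{proof}

In particular, every model in $\A$ has a floor and defines a distribution on $\X$, and its risk is continuous in its weights.

\subsection{Rigidity}\label{app-rigid}

An expansion of the real field is \emph{o-minimal} if every subset of the line that is first-order definable in it, with parameters, is a finite union of points and intervals. The expansion by $\exp$ and the Gaussian distribution function is o-minimal (Wilkie, 1999). For each text $x$, the map $\theta\mapsto A_\theta(x)$ is definable in this expansion and is analytic on $\R^P$.

We use the following facts (van den Dries, 1998, Chapters 3, 4, 6, 7 and 9).
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(O1)] A definable set has finitely many connected components, each definable.
\item[(O2)] A nonempty definable $B$ has $\dim(\overline B\setminus B)<\dim B=\dim\overline B$.
\item[(O3)] If a definable $C^1$ map on $\R^P$ has rank at most $k$ on a definable set $Z$, the image of $Z$ has dimension at most $k$. (Choose a definable section over the image. It is $C^1$ on a cell of top dimension, where the chain rule applies.)
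\item[(O4)] \emph{Hardt triviality.} The image of a continuous definable map $\Phi$ has a finite definable partition such that, for each piece $B$, there is a homeomorphism of $\Phi^{-1}(B)$ with the product of $B$ and a definable set, under which $\Phi$ becomes the projection.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem-rigid}]
We first find finitely many functions that generically determine the rest up to finitely many alternatives. Finitely many more will then distinguish those alternatives.

\emph{Maximal rank.} Let $D\le P$ be the largest rank of the differential of $(f_1,\ldots,f_r)$, over all $r$ and all points. If $D=0$, every $f_i$ is constant and the claim is trivial. Otherwise choose $\Phi=(f_1,\ldots,f_r)$ attaining rank $D$. By analyticity, the set $Z$ where its rank is smaller is closed and nowhere dense. By (O3), $Y:=\Phi(\R^P)$ has dimension at most $D$, and $\dim\Phi(Z)<D$.

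\emph{Sheets.} Partition $Y$ by (O4). Let $Y'$ be the closure of the union of $\Phi(Z)$ and the sets $\overline B\setminus B$, over all pieces $B$. By (O2), $\dim Y'<D$. A point of $Y\setminus Y'$ lies in the closure of no piece but its own. Hence each of the finitely many components of $Y\setminus Y'$ is open in $Y$ and lies in one piece.

Let $B$ now be such a component, and call the finitely many components $E$ of $\Phi^{-1}(B)$ its \emph{sheets}. Each sheet is open in $\R^P$ and misses $Z$. By (O4), the map $\Phi:E\to B$ is onto and open, with connected fibers. The constant rank theorem then shows that $B$ is an embedded analytic manifold and that this map is a submersion. Since $D$ is maximal, every $df_i$ vanishes on $\ker d\Phi$ throughout $E$. So $f_i$ is constant on the fibers, and
\[
f_i=g_i^E\circ\Phi\quad\text{on }E
\]
for an analytic function $g_i^E$ on $B$.

\emph{Separating the sheets.} Call two sheets $E,E'$ over $B$ \emph{twins} if $g_i^E=g_i^{E'}$ for all $i$. For each pair that are not twins, select an index $i$ at which these functions differ. They agree only on a closed nowhere dense subset of the connected manifold $B$. Take $N\ge r$ at least as large as every selected index. Let $G$ be the union of all sheets, with the preimages of these finitely many agreement sets removed.

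The set $G$ is open. Every ball contains a point of rank $D$ and so has an image of dimension $D$; thus the closed set $\Phi^{-1}(Y')$ is nowhere dense. The removed preimages are nowhere dense because $\Phi$ is open on each sheet. So $G$ is dense.

\emph{The estimate.} Let $\theta^*\in G$ lie in the sheet $E$ over $B$, and let $F(\theta)$ be sufficiently near $F(\theta^*)$. As $B$ is open in $Y$, the point $\theta$ lies in a sheet $E'$ over $B$. If $E'$ were not a twin of $E$, then at their selected index $f_i(\theta)$ would be near $g_i^{E'}(\Phi(\theta^*))$, which differs from $f_i(\theta^*)$. So $E'$ is a twin of $E$. Take a Lipschitz local section $\zeta$ of $\Phi:E\to B$ through $\theta^*$. Then $\theta':=\zeta(\Phi(\theta))$ satisfies $\theta'\sim\theta$ and the required bound.
\end{proof}

\subsection{An Open Set of Weights}

\begin{applemma}\label{lem-setup}
Let $N_0\ge1$ and $\beta\in(0,1)$. There are a nonempty bounded open set $O\subseteq\R^P$, an open ball $U\subseteq\{u:0<\|u\|<2\}$, and constants $c,t_0>0$ such that the following hold for all $\theta\in O$ and $u\in U$.
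\begin{enumerate}\setlength{\itemsep}{0pt}
\item[\rm(C1)] $u\cdot\varphi_\theta(s)\ge c$ if $s$ ends in $\#$. Also $u\cdot\varphi_\theta(s)\le-c$ if $s$ ends in $\ta$ or $\tb$, or if $s\in\Sigma^*$ and $|s|\le N_0$.
\item[\rm(C2)] $u\cdot\varphi_\theta(\tb^tv_i)\le-c$ and $u\cdot\varphi_\theta(\ta^tv_i)\ge c$ for $t\ge t_0$ and $0\le i\le d$.
\item[\rm(C3)] Let $K_i$ be the closure of $\{\varphi_\theta(s):s\text{ ends in }v_i\}$. If $\gamma_i\in K_i\cap u^\perp$ for $0\le i\le d$, then $\gamma_1,\ldots,\gamma_d$ is a basis of $u^\perp$ in which all coordinates of $\gamma_0$ are positive.
\item[\rm(C4)] The vectors $\varphi_\theta(s)$, $s\in\Sigma^*$, span $\R^{d+1}$.
\item[\rm(C5)] $\tilde q_\theta(\#\mid s)\ge1-\beta$ for every $s$.
\end{enumerate}
\end{applemma}

\begin{proof}
We build a network that reads the last token and, faintly, one average over the context. Then we take a neighborhood of its weights.

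Let $\mathbf e$ be the first basis vector of $\R^d$. Let $y_0:=0$, and let $y_1,\ldots,y_d$ be the unit vertices of a regular simplex centered at $0$ in $\mathbf e^\perp$. Choose $\tau$ with
\[
\frac{N_0\cdot2/\sqrt5+1/\sqrt2}{N_0+1}<\tau<\frac2{\sqrt5}.
\]
For a small $\epsilon\in(0,\frac12)$, set $e(v_i):=y_i-\epsilon\tau\mathbf e$, $e(\#):=\mathbf e$, $e(\ta):=-2\mathbf e$, and $e(v):=-\mathbf e$ for all other tokens, including $\tb$ and $\eos$. Put $\chi(v):=-\Nm(e(v))_1$. Its largest value is $\chi(\ta)=2/\sqrt5$, while $\chi(\tb)=\chi(\eos)=1/\sqrt2$ and $|\chi(v_i)|\le\epsilon$.

Let all updates be zero except that of one head, which has zero queries and adds $\epsilon\bar\chi(s)\mathbf e$. Here $\bar\chi(s)$ is the average of $\chi$ over the start symbol and the tokens of $s$. Choose the output rows so that $\varphi(s)=(1,\Nm(h_t))$, and give $\#$ a bias large enough that $\tilde q(\#\mid s)\ge1-\beta/2$. Let $u^\circ:=(0,\mathbf e)$, so that $u^\circ\cdot\varphi(s)=\Nm(h_t)_1$. Note that $\|h_t\|\le3$.

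The first coordinate of $h_t$ is at least $\frac12$ if $s$ ends in $\#$, equals $\epsilon(\bar\chi(s)-\tau)$ if $s$ ends in some $v_i$, and is at most $-\frac12$ otherwise. By the choice of $\tau$, the difference $\bar\chi(s)-\tau$ is negative and bounded away from zero when $|s|\le N_0$ or $s=\tb^tv_i$. It has a positive limit along $s=\ta^tv_i$. This gives (C1) and (C2) at $u^\circ$.

The vectors $\bar\gamma_i:=(1,y_i/\sqrt2)$, $1\le i\le d$, are independent, and their average is $\bar\gamma_0:=(1,0)$. By continuity there is $r>0$ such that, whenever $\|\gamma_i-\bar\gamma_i\|\le r$ for $0\le i\le d$, the vectors $\gamma_1,\ldots,\gamma_d$ are independent and the projection of $\gamma_0$ on their span has positive coordinates. For small $\epsilon$, each $K_i$ lies within $r/2$ of $\bar\gamma_i$, which gives (C3) for every $u\ne0$. As $\epsilon\to0$, the features of the contexts $v_1,\ldots,v_d,\tb$ tend to a basis of $\R^{d+1}$, which gives (C4).

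Fix such an $\epsilon$. By Lemma~\ref{lem-reg}$(a)$, a small change of weights changes all logits uniformly little. So all five conditions persist near these weights and $u^\circ$, with a smaller $c$.
\end{proof}

\subsection{The Trap}

Fix $\theta\in O$ and write $\varphi:=\varphi_\theta$. Call $\gamma$ \emph{$i$-recurrent} if, for every $\delta>0$, there are $\rho>0$ and arbitrarily long strings over $\{\ta,\tb,v_i\}$ with two properties: at least a fraction $\rho$ of the tokens are $v_i$, and every prefix ending in $v_i$ has its feature within $\delta$ of $\gamma$.

\begin{applemma}[Recurrence]\label{lem-rec}
For each $0\le i\le d$ there is a compact set $\Gamma_i\subseteq K_i$ of $i$-recurrent points such that $u\cdot\Gamma_i\supseteq[-c,c]$ for every $u\in U$.
\end{applemma}

\begin{proof}
We pass gradually from strings of $\tb$'s to strings of $\ta$'s and record where the features spend their time. Let $s_{k,t}$ consist of the first $t$ tokens of $\ta^k\tb\tb\cdots$, and let $f(k,t):=\varphi(s_{k,t}v_i)$. Let $\pi_N$ be the law of $f(k,t)$ for uniformly chosen integers $0\le k\le2N$ and $N\le t<2N$. These laws live on the compact set $K_i$. Let $\pi$ be a subsequential weak limit, and let $\Gamma_i$ be its support.

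\emph{The points are recurrent.} Let $\gamma\in\Gamma_i$ and $\delta>0$. The open ball of radius $\delta/2$ about $\gamma$ has positive $\pi$-measure. So, for every small enough $\rho>0$, it has $\pi_N$-measure above $\rho$ for infinitely many $N$. For each such $N$, some $k$ has $\lceil\rho N\rceil$ values of $t$ with $f(k,t)$ in the ball. For each of these values, replace token $t+1$ of $s_{k,2N}$ by $v_i$. A prefix of the new string that ends in $v_i$ differs from the corresponding $s_{k,t}v_i$ in at most $\rho N$ places. By Lemma~\ref{lem-reg}$(b)$, its feature is within $\delta/2+O(\sqrt\rho)$ of $\gamma$, which is below $\delta$ for small $\rho$. The fraction of $v_i$'s is at least $\rho/2$.

\emph{They reach every level.} Let $u\in U$, $a\in[-c,c]$ and $N\ge t_0$. For each $t$, (C2) gives $u\cdot f(0,t)\le a\le u\cdot f(2N,t)$. If $k_0$ is the first $k$ with $u\cdot f(k,t)\ge a$, then Lemma~\ref{lem-reg}$(b)$ gives
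\[
|u\cdot f(k,t)-a|=O\Big(\sqrt{(1+|k-k_0|)/N}\Big),
\]
uniformly in $t$. So for each $\delta>0$ the closed slab $\{\gamma:|u\cdot\gamma-a|\le\delta\}$ has $\pi_N$-measure bounded away from zero for large $N$. It therefore has positive $\pi$-measure and meets $\Gamma_i$. Let $\delta\to0$ and use compactness.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-trap}]
We pass $M$ different hyperplanes through one point and surround that point by a simplex within each.

Pick $u\in U'$ and $\gamma_0\in\Gamma_0\cap u^\perp$. The set $U'\cap\gamma_0^\perp$ is nonempty and open in a space of dimension $d\ge2$, so it contains pairwise nonproportional vectors $u_1',\ldots,u_M'$. For $1\le i\le d$, Lemma~\ref{lem-rec} and compactness give $\gamma_{k,i}\in\Gamma_i$ with $u_k'\cdot\gamma_{k,i}=0$ that is a limit of points of $\Gamma_i$ at which $u_k'$ is negative.

Suppose that a unit vector $g$ has $g\cdot\gamma_0\ge0$ and $g\cdot\gamma_{k,i}\le0$ for all $i$. By (C3), $\gamma_0$ is a strictly positive combination of the $\gamma_{k,i}$. So all these products vanish, and $g$ is proportional to $u_k'$. This can happen for at most one $k$. By compactness of the sphere, there is $\kappa>0$ such that each unit vector $g$ satisfies
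\begin{equation}\label{eq-survive}
g\cdot\gamma_0\ge-2\kappa\quad\text{and}\quad\max_i\,g\cdot\gamma_{k,i}\le4\kappa
\end{equation}
for at most one $k$.

Choose $\xi_{k,i}\in\Gamma_i$ within $\kappa$ of $\gamma_{k,i}$ with $u_k'\cdot\xi_{k,i}<0$. Set $u_k:=u_k'+(3\delta,0,\ldots,0)$, with $0<\delta\le\min\{\kappa,c\}$ so small that $u_k\in U'$ and $u_k\cdot\xi_{k,i}\le-3\delta$ for all $k,i$. Features have first coordinate $1$, so $u_k\cdot\gamma_0=3\delta$.

Take a string witnessing the recurrence of $\gamma_0$ at accuracy $\delta$, and let $s_+$ be its shortest prefix ending in $v_0$. Let $\X_{k,i}$ consist of the strings witnessing the recurrence of $\xi_{k,i}$ at accuracy $\delta$, each followed by $\#\,\eos$. Let $\rho>0$ be a common lower bound for the fraction of $v_i$'s in these sentences.

Part $(a)$ follows from (C1) and $\|u_k\|<2$. For $(b)$, the hypothesis gives $g\cdot\gamma_0\ge-2\kappa$. So for all but at most one $k$, the second condition of~\eqref{eq-survive} fails at some $i$. In each $x\in\X_{k,i}$, the prefixes ending in $v_i$ have features within $2\kappa$ of $\gamma_{k,i}$, and hence products with $g$ of at least $2\kappa$.
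\end{proof}

\subsection{The Forcing Lemma}

\paragraph{Fixed choices.}
Apply Lemma~\ref{lem-rigid} to the functions $\theta\mapsto A_\theta(x)$, with $x$ ranging over sentences. This yields the relation $\sim$, the set $G$, and a finite set $T$ of sentences, with $F(\theta)=(A_\theta(x))_{x\in T}$. Let $N_0$ bound the lengths in $T$. Since $L>2$, we can choose $\beta>0$ with
\[
\beta<|\V|^{-2}\qquad\text{and}\qquad 1+\frac1{1-\beta}<L(1-\beta).
\]
Take $O$ and $U$ from Lemma~\ref{lem-setup}, and a closed ball $\Theta\subseteq O\cap G$ of positive radius, with center $\theta^*$. Let $[\Theta]$ be the set of weights equivalent under $\sim$ to a point of $\Theta$. Fix $C>0$ with $-\log\tilde q_\theta(v\mid s)\le C$ for all $\theta\in\Theta$, $v\in\V_0$ and $s$. Writing $A_\theta(\mu):=\sum_x\mu(x)A_\theta(x)$, we have $0\le A_\theta(\mu)\le C\|\mu\|$ on $\Theta$.

\paragraph{Three observations.}
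\emph{Equivalent weights agree on $\Sigma^*$.} A sequence generated by $\tilde q_\theta$ almost surely contains $\#$, because its logits are bounded. So the probability that it begins with a given $s\in\Sigma^*$ is the sum of $e^{-A_\theta(x)}$ over sentences $x$ extending $s$. Hence equivalent weights have the same conditionals $\tilde q(\cdot\mid s)$ and the same features on $\Sigma^*$. By (C1), a text fitted by a pair in $\Theta\times U$ can contain $\#$ only just before $\eos$. Equivalent weights therefore have the same content loss on every such text.

\emph{Stopping is linear in the features.} For any $\theta$ and $u$, the $\eos$ row can be chosen so that
\begin{equation}\label{eq-bottle}
z_{\eos}(s)-z_{v_0}(s)=u\cdot\varphi_\theta(s)\quad\text{for all }s.
\end{equation}
Conversely, if $\theta\in[\Theta]$, every choice of that row satisfies~\eqref{eq-bottle} for some $u$. Indeed, the affine functions of $\Nm(h_t)$ form a space of functions of $s$ of dimension at most $d+1$. By (C4) and the first observation, the $d+1$ coordinates of $\varphi_\theta$ are independent members of that space.

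\emph{Ties can be broken.} Let $\mu$ have finite support containing $T$. Then there are arbitrarily small $\nu\ge0$ on that support such that all minimizers of $A_\theta(\mu+\nu)$ over $\Theta$ are equivalent. To see this, note that the minimum is a finite concave function of the vector of masses, and so is differentiable almost everywhere. The loss vector of each minimizer is a supergradient. At a point of differentiability, all minimizers thus have the same $F(\theta)$. Since $\Theta\subseteq G$, Lemma~\ref{lem-rigid} makes them equivalent.

\paragraph{Good measures.}
A measure $\mu$ is \emph{good} if its support is finite and contains $T$, and some $(\theta,u)\in\Theta\times U$ satisfies:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(G1)] $(\theta,u)$ fits every text in the support;
\item[(G2)] $\inf_{\theta'\notin[\Theta]}A_{\theta'}(\mu)>A_\theta(\mu)$;
\item[(G3)] $\theta$ minimizes $A_{\theta'}(\mu)$ over $\theta'\in\Theta$, and all such minimizers are equivalent.
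\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem-force}$(a)$]
We generate tokens from $\theta^*$, stop at a hyperplane, and discard long outcomes. We must check that discarding them moves the optimum by less than the margin.

Let $\ell\ge N_0$ be large. There are at most $|\V|^\ell$ contexts of length at most $\ell$. Vary the first coordinate of $u$ along a segment in $U$ of fixed length $3c_1$. For each such context, the condition $|u\cdot\varphi_{\theta^*}(s)|<c_1|\V|^{-\ell}$ holds on a length of at most $2c_1|\V|^{-\ell}$. So some $u\in U$ has
\begin{equation}\label{eq-margin}
|u\cdot\varphi_{\theta^*}(s)|\ge c_1|\V|^{-\ell}\quad\text{whenever }|s|\le\ell.
\end{equation}
Let $T_\ell$ be the set of texts $s\,\eos$ with $|s|\le\ell$ that $(\theta^*,u)$ fits. By (C1), $T\subseteq T_\ell$. Define $\lambda(x):=e^{-A_{\theta^*}(x)}$ on $T_\ell$, and $\lambda:=0$ elsewhere.

Consider generating tokens by $\tilde q_{\theta^*}$ and stopping at the first context with $u\cdot\varphi_{\theta^*}>0$. This happens no later than the first $\#$, and $\lambda$ is the law of the resulting text, restricted to stopping within $\ell$ steps. By (C5),
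\[
\lambda(\X)\ge1-\beta^\ell,\qquad \|\lambda\|\le1+\frac1{1-\beta}<L\lambda(\X).
\]

Among the contexts $s$ with $s\,\eos\in T_\ell$, none is a proper prefix of another. So $\sum_{x\in T_\ell}e^{-A_\theta(x)}\le1$ for every $\theta\in\R^P$. Put $a_x:=A_\theta(x)-A_{\theta^*}(x)$ and $\psi(a):=a+e^{-a}-1\ge\frac13\min\{a^2,1\}$. Then
\begin{align}
A_\theta(\lambda)-A_{\theta^*}(\lambda)
&=\sum_{x\in T_\ell}\lambda(x)\psi(a_x)+\lambda(\X)-\sum_{x\in T_\ell}e^{-A_\theta(x)}\notag\\
&\ge c_2\min\big\{\|F(\theta)-F(\theta^*)\|^2,\,1\big\}-\beta^\ell,\label{eq-pin}
\end{align}
where $c_2:=\frac13\min_{x\in T}e^{-A_{\theta^*}(x)}$ does not depend on $\ell$.

Break ties to obtain $\mu=\lambda+\nu$, with $C\|\nu\|\le\beta^\ell$ and $\|\mu\|<L\mu(\X)$. Suppose that $\theta\in\R^P$ has $A_\theta(\mu)\le A_{\theta^*}(\mu)+\beta^\ell$. Then the left side of~\eqref{eq-pin} is at most $2\beta^\ell$. For large $\ell$, Lemma~\ref{lem-rigid} shows that $\theta$ is equivalent to a point within $O(\beta^{\ell/2})$ of $\theta^*$, and so to a point of $\Theta$.

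Consequently every minimizer over $\Theta$ satisfies (G2) and (G3), and one such minimizer lies within $O(\beta^{\ell/2})$ of $\theta^*$. Since $\beta^{\ell/2}=o(|\V|^{-\ell})$, Lemma~\ref{lem-reg}$(a)$ and~\eqref{eq-margin} give (G1) for that minimizer when $\ell$ is large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-force}$(b)$]
The order of choices matters. We fix the token budget first, then the sample size, and only then the lengths of the added sentences.

\emph{Step 1: the budget.} Let $(\theta,u)$ witness that $\mu$ is good. Choose an open $U'\subseteq U$ containing $u$ such that the pairs $(\theta,u')$, $u'\in U'$, fit the support of $\mu$ with a common margin. Apply Lemma~\ref{lem-trap}, and decrease $\delta$ so that it is below this margin and below $\kappa$. Call $\theta'$ \emph{close} if
\[
\theta'\in[\Theta]\quad\text{and}\quad\sup_{s\in\Sigma^*}\|\varphi_{\theta'}(s)-\varphi_\theta(s)\|<\delta/2.
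\]
The points of $\Theta$ that are not close form a compact set, by Lemma~\ref{lem-reg}$(a)$. By (G3) it contains no minimizer. Together with (G2), this gives $\eta\in(0,\epsilon]$ such that $A_{\theta'}(\mu)\ge A_\theta(\mu)+2C\eta$ for every $\theta'\in\R^P$ that is not close. So for all $\nu\ge0$ with $\|\nu\|\le\eta$,
\begin{equation}\label{eq-gap}
A_{\theta'}(\mu+\nu)\ge A_\theta(\mu+\nu)+C\eta\quad\text{unless $\theta'$ is close.}
\end{equation}

Suppose also that $\nu$ is finitely supported on $\{s_+\eos\}\cup\bigcup_i\X_{k,i}$ for a single $k$. Let $\theta'$ minimize $A_{\theta'}(\mu+\nu)$ over $\Theta$. By~\eqref{eq-gap}, it is close and minimizes over all of $\R^P$. Moreover, $(\theta',u_k)$ fits the support of $\mu+\nu$: on $\Sigma^*$ the products with $u_k$ have moved by less than $\delta$, and contexts ending in $\#$ are covered by (C1). Thus $\mu+\nu$ and $(\theta',u_k)$ satisfy (G1) and (G2).

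\emph{Step 2: the rule commits.} Let $\mu_+:=\mu+\nu_+$, where $\nu_+$ is concentrated on $s_+\eos$ and $\|\nu_+\|=\eta/3$. Take a minimizer for $\mu_+$ from Step 1, and use ever larger multiples of $u_1$ in~\eqref{eq-bottle}. The stopping loss on the support tends to zero, so
\[
\inf_{q\in\A}\Loss_q(\mu_+)=\min_{\theta'\in\R^P}A_{\theta'}(\mu_+).
\]
The rule is consistent at $p_{\mu_+}$, which is finitely supported and lies in $\PL$. Let $\hat\theta$ be the $\theta$-part of its weights. By~\eqref{eq-split}, its content loss tends to the minimum and its stopping loss tends to zero, both in probability. By~\eqref{eq-gap}, $\hat\theta$ is close with probability tending to $1$. In that case~\eqref{eq-bottle} holds for some $\hat u$, and
\[
\hat u\cdot\varphi_{\hat\theta}(s_+)=\log\frac{\hat q_n(\eos\mid s_+)}{\hat q_n(v_0\mid s_+)}\to\infty\quad\text{in probability}.
\]
Close weights have uniformly bounded features on $\Sigma^*$, so $\|\hat u\|\to\infty$ in probability. Also $\Rh_{m_n}(\hat q_n)\to R^*_\A(p_{\mu_+})$ in probability, by consistency and the uniform bound~\eqref{eq-ratio} below.

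We can therefore fix $n\ge M$ such that, under $p_{\mu_+}$, the following event $\mathcal E$ has probability at least $1-1/M$: the weights $\hat\theta$ are close, $\hat u\cdot\varphi_{\hat\theta}(s_+)>0$, and
\[
\frac{\eta\rho}{3d}\big(\kappa\|\hat u\|-C\big)\ge M,\qquad
\Rh_{m_n}(\hat q_n)\le R^*_\A(p_{\mu_+})+\frac1M.
\]

\emph{Step 3: the continuation.} On $\mathcal E$, the unit vector $g:=\hat u/\|\hat u\|$ has $g\cdot\varphi_\theta(s_+)\ge-\kappa$. So at most one $k$ is an exception in Lemma~\ref{lem-trap}$(b)$. Fix a $k$ that is an exception with probability at most $1/M$. Remove that case from $\mathcal E$ to obtain an event $\mathcal E'$ of probability at least $1-2/M$.

On $\mathcal E'$ there is an $i$ such that each $x\in\X_{k,i}$ has at least $\rho|x|$ prefixes $s\in\Sigma^*$ with $\hat u\cdot\varphi_{\hat\theta}(s)\ge\kappa\|\hat u\|$. After each such prefix, $x$ continues with an ordinary token $v$. Since $z_{v_0}(s)-z_v(s)\ge\log\tilde q_{\hat\theta}(v_0\mid s)\ge-C$,
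\[
-\log\hat q_n(v\mid s)\ge z_{\eos}(s)-z_v(s)\ge\kappa\|\hat u\|-C.
\]
Hence $-\log\hat q_n(x)\ge3dM|x|/\eta$ for every $x\in\X_{k,i}$.

\emph{Step 4: hiding it.} For each $1\le i\le d$, choose $x_i\in\X_{k,i}$ and place mass $\eta/(3d|x_i|)$ on it. Call the sum of these masses $\nu_-$. Then $\|\nu_-\|=\eta/3$, and $\Loss_{\hat q_n}(\nu_-)\ge M$ on $\mathcal E'$. Let $\mu'$ be $\mu_++\nu_-$ with ties broken by a further measure of norm at most $\eta/3$. By Step 1, $\mu'$ is good, and $\|\mu'-\mu\|\le\epsilon$.

By taking the $x_i$ long and the tie-breaking measure small, we make $(\mu'-\mu_+)(\X)$ as small as we please. By~\eqref{eq-couple}, applied to $n+m_n$ texts, we can thus ensure that $\mathcal E'$ has probability at least $1-3/M$ under $p_{\mu'}$. Finally, $\mu\le\mu_+\le\mu'$ gives $R^*_\A(p_{\mu_+})\le\inf_q\Loss_q(\mu')/\|\mu\|$. So~\eqref{eq-force} holds on $\mathcal E'$.
\end{proof}

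\subsection{Proof of Theorem~\ref{thm-main}}

\begin{proof}
We iterate Lemma~\ref{lem-force} with increments so small that each failure survives all later steps. Let $\mu_0$ be given by part $(a)$ of that lemma, and choose $\epsilon_1>0$ with $\|\mu_0\|+2\epsilon_1<L\mu_0(\X)$. Put $n_0:=1$. At stage $j\ge1$, apply part $(b)$ to $\mu_{j-1}$, $\epsilon_j$ and $M_j:=n_{j-1}+1$, obtaining $n_j$ and $\mu_j$. Then set
\[
\epsilon_{j+1}:=\min\Big\{\frac{\epsilon_j}2,\ \frac1{j\,(n_j+m_{n_j})}\Big\}.
\]
Since $\sum_j\epsilon_j\le2\epsilon_1$, the hypothesis of the lemma holds at every stage. The measures increase to a limit $\mu_\infty$, and $p:=p_{\mu_\infty}$ lies in $\PL$.

We have $(\mu_\infty-\mu_j)(\X)\le2\epsilon_{j+1}$ and $M_j\to\infty$. By~\eqref{eq-couple}, the event~\eqref{eq-force} of stage $j$ has probability tending to $1$ under $p$. Losses are nonnegative, so on this event
\[
R(p,\hat q_{n_j})\ge\frac{M_j}{\|\mu_\infty\|},\qquad
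\Rh_{m_{n_j}}(\hat q_{n_j})\le R^*_\A(p)\,\frac{\|\mu_\infty\|}{\|\mu_{j-1}\|}+\frac1{M_j}.
\]
The first bound tends to $\infty$ and the second to $R^*_\A(p)$. This proves $(b)$. A pointwise consistent rule would satisfy the hypothesis of $(b)$ and contradict its conclusion, which proves $(a)$.
\end{proof}

\section{Proofs for Sections~\ref{sec-restrict} and~\ref{sec-larger}}

\subsection{Shared Windows and Floors}

\begin{proof}[Proof of Theorem~\ref{thm-window}]
Let $\hat R_n(q)$ be the per-token loss on $n$ i.i.d.\ texts. A \emph{prediction event} is a context together with the next token, where the context is cut to its last $w$ tokens if the models share the window $w$. If there is such a window, or if $p$ is finitely supported, only finitely many events $a$ can occur. Let $\pi(a)>0$ be the expected number of occurrences of $a$ in a text, divided by $\bar\ell(p)$. Let $\hat\pi_n(a)$ be its frequency per token in the sample, and let $l_q(a)\ge0$ be its loss. Then
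\[
R(p,q)=\sum_a\pi(a)\,l_q(a),\qquad \hat R_n(q)=\sum_a\hat\pi_n(a)\,l_q(a).
\]
By the strong law, $\epsilon_n:=\max_a|\hat\pi_n(a)/\pi(a)-1|\to0$ almost surely, and
\begin{equation}\label{eq-ratio}
(1-\epsilon_n)R(p,q)\le\hat R_n(q)\le(1+\epsilon_n)R(p,q)\quad\text{for all }q\in\Q.
\end{equation}
So ERM satisfies $(1-\epsilon_n)R(p,\hat q_n)\le(1+\epsilon_n)R^*_\Q(p)+1/n$, and is consistent.

If the models share a floor, the functions $-\log q(x)/|x|$ have a common bound. The risk is the mean of this function under the distribution $p(x)|x|/\bar\ell(p)$, and $\hat R_n(q)$ is its mean under the empirical counterpart. The latter distribution converges to the former almost surely at each text, and hence in total variation by Scheff\'e's lemma. Thus $\sup_q|\hat R_n(q)-R(p,q)|\to0$ almost surely, and ERM is again consistent.
\end{proof}

\subsection{One More Layer}

Let $c_\V:=1+\log|\V|$. Call a model \emph{cautious} if there is a constant $B$ with $-\log q(x)\le c_\V|x|+B$ for every text $x$.

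\begin{applemma}\label{lem-cautious}
For every $q\in\A$ there are cautious models $q_\delta\in\A^+$, $0<\delta\le1$, such that $R(p,q_\delta)\to R(p,q)$ as $\delta\to0$, for every $p\in\Pfin$.
\end{applemma}

\begin{proof}
We measure position by uniform attention to the start symbol, as in Kazemnejad et al.\ (2023). Give the new coordinate the value $\delta$ in $e(\eos)$ and $0$ in the other embeddings. Extend the old layers by zero rows and columns, so that they never write to this coordinate and depend on it only through normalization at position $1$. After these layers, the first $d$ coordinates are bounded by a constant $K$ independent of $\delta$ and the context. At each context, they converge to their values under $q$ as $\delta\to0$.

The new head has zero queries and adds the average of $\Nm(h_i)_{d+1}$ to the new coordinate. At position $t$, that coordinate then lies between $\delta/(t\sqrt{2+K^2})$ and $2\delta/t$. The new hidden unit adds to it
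\[
\Lambda\,\sigma\big(1-\delta^{-2}\Nm(h_t)_{d+1}\big)\big/\sigma(1),
\]
for a constant $\Lambda>0$. With $W,b$ the output weights of $q$, the logits are
\[
W\,\Nm(h_t)_{1:d}+b\,\big(1-\Nm(h_t)_{d+1}\big).
\]
They are bounded independently of $\delta$ and the context.

For fixed $\delta$, the final value of the new coordinate tends to $\Lambda$ as $t\to\infty$, uniformly over contexts. Take $\Lambda$ large, depending only on $K$, $W$ and $b$. Then all logits lie in $[-\frac12,\frac12]$ on sufficiently long contexts, where each token costs at most $c_\V$. So $q_\delta$ is cautious.

At a fixed context, the argument of $\sigma$ tends to $-\infty$ as $\delta\to0$. So the new coordinate tends to $0$, and the logits tend to those of $q$. The losses are bounded by a constant multiple of $|x|$, and dominated convergence gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-larger}]
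Among the weights of $\A^+$ that give cautious models, choose a countable dense subset. Let $q_1,q_2,\ldots$ be the corresponding models, with constants $B_1,B_2,\ldots\ge0$. By continuity of the risk and Lemma~\ref{lem-cautious}, $\inf_kR(p,q_k)\le R^*_\A(p)$ for every $p\in\Pfin$. Choose $k_n\to\infty$ so slowly that $\sum_{k\le k_n}B_k=o(\sqrt n)$. The rule returns the first model among $q_1,\ldots,q_{k_n}$ with least training loss.

Let $\hat p_n$ be the empirical distribution, and put
\[
D_n:=\max_{k\le k_n}\Big|\sum_x\big(\hat p_n(x)-p(x)\big)\log q_k(x)\Big|.
\]
Then $R(p,\hat q_n)\le\min_{k\le k_n}R(p,q_k)+2D_n$, so it suffices to show that $D_n\to0$ in probability. Split $-\log q_k(x)$ into its minimum with $c_\V|x|$ and a remainder in $[0,B_k]$. The first part contributes at most $c_\V\sum_x|\hat p_n(x)-p(x)|\,|x|$. This tends to zero almost surely by Scheff\'e's lemma, since $\hat p_n\to p$ pointwise and $\bar\ell(\hat p_n)\to\bar\ell(p)$. The remainders contribute at most $\sum_{k\le k_n}B_k/\sqrt n\to0$ in expectation.
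\end{proof}

\subsection{Higher Moments}

\begin{proof}[Proof of Proposition~\ref{prop-moment}]
Let $q_1,q_2,\ldots$ be the models of $\A$ with rational weights, so that $\inf_kR(p,q_k)=R^*_\A(p)$. Take constants with $-\log q_k(x)\le C_k|x|$. Use the preceding rule, with $k_n\to\infty$ chosen so that $\sum_{k\le k_n}C_k=O(\log n)$. We may assume $\alpha\le1$. For independent centered variables $\xi_j$, von Bahr and Esseen (1965) prove that $\E|\sum_j\xi_j|^{1+\alpha}\le2\sum_j\E|\xi_j|^{1+\alpha}$. Applying this to the centered losses of each $q_k$ and summing over $k\le k_n$ gives
\[
\E D_n=O\big(n^{-\alpha/(1+\alpha)}\log n\big)\to0.
\]
The rule does not depend on $\alpha$, so it is consistent at every such $p$.
\end{proof}

\end{document}
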